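# A Barrier Proof of the Supermartingale Hierarchy for ω-Regular Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kura and Unno arranged six kinds of supermartingale certificates for almost-sure Streett and parity conditions into a hierarchy. We give a short, self-contained proof of this hierarchy in its original setting: Markov chains on arbitrary measurable spaces, non-negative certificates, and acceptance from every initial state. All soundness statements are derived from one elementary comparison lemma. The new step concerns lexicographic certificates. If acceptance failed, the components of the certificate could be combined into a scalar *barrier* that lies below a failure probability at some state, although the lemma places it above that probability everywhere. This argument needs neither a stopped process nor a prior soundness theorem for scalar certificates. The same lemma replaces the two least-fixed-point characterisations originally used for positive and null recurrence.

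## 1 Introduction

### 1.1 Background and Motivation

A supermartingale certificate reduces a question about the infinite runs of a probabilistic program to inequalities about a single step. For almost-sure ω-regular properties, Abate et al. [2024] introduced *Streett supermartingales* (SSMs). Kura and Unno [2026] added five stronger notions:

- *generalised Streett supermartingales* (GSSMs) and their lexicographic version (LexGSSMs);
- *distribution-valued Streett supermartingales* (DVSSMs);
- *progress-measure supermartingales* (PMSMs) and their lexicographic version (LexPMSMs).

Their main result compares the problems that these certificates can verify, and matches two of the resulting classes with recurrence properties (Fig. 1).

*Limitations of existing proofs.* The original proof has three separate probabilistic parts. For GSSMs, an expected number of visits is identified with a least fixed point. For DVSSMs, the construction is repeated in a complete partial order of distributions. For the lexicographic certificates, the proof constructs a measurable level function, passes through a succession of events of positive probability, and estimates a stopped process.

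Takisaka et al. [2026] shortened the third part. They observed that a lexicographic certificate is a sequence of scalar certificates for auxiliary Streett pairs, which together imply the given pair. This is the simplest earlier argument that we know. It rests on a separately proved soundness theorem for scalar certificates, and it does not apply to DVSSMs.

### 1.2 Our Contributions

We give a new proof of the following theorem. The terms are defined in Sections 2–5.

**Theorem 1.1** (Kura and Unno [2026]). *Consider a Markov chain on a measurable space, a measurable Streett pair $(A,B)$, and a measurable priority function $p$. Recurrence and almost-sure satisfaction are required from every initial state.*

1. *The pair has a GSSM if and only if the chain is positively $(A,B)$-recurrent.*
2. *The pair has a DVSSM if and only if the chain is null $(A,B)$-recurrent, if and only if the pair is satisfied almost surely.*
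3. *If the pair has a LexGSSM, then it is satisfied almost surely.*
4. *There is a LexPMSM for $p$ if and only if every Streett pair associated with $p$ has a LexGSSM. If every such pair has a GSSM, then there is a PMSM. A PMSM or LexPMSM implies that the parity condition is satisfied almost surely.*
5. *The inclusions in Fig. 1 hold, and those marked $\subsetneq$ are proper.*

$$
\begin{gathered}
\text{SSM}\ \subsetneq\ \text{GSSM}\ \subsetneq\ \text{LexGSSM}\ \subsetneq\ \text{DVSSM}\\
\text{GSSM}\ \subseteq\ \text{PMSM}\ \subseteq\ \text{LexPMSM}\ =\ \text{LexGSSM}\\
\text{GSSM}=\text{positive recurrence},\qquad \text{DVSSM}=\text{null recurrence}
\end{gathered}
$$

**Fig. 1.** The hierarchy. Each name denotes the class of problems having a certificate of that kind.

*Ideas behind the barrier argument.* We work with one bounded function: the probability $g(x)$ that a run from $x$ avoids $B$ and visits $A$ infinitely often. The goal is $g=0$. Outside $B$, the function $g$ equals its own expectation after one step.

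Suppose that a function $W$ satisfies $g\le W+\varepsilon$ everywhere. At a state where $W$ decreases by $\varepsilon$ in expectation, the error disappears and $g\le W$. If $g\ne0$, we add the components of a lexicographic certificate to $W$ one at a time. Each is scaled and shifted so that $W$ fails to dominate $g$, but by no more than the weight of that component. The final $W$ then dominates $g$ wherever the certificate decreases strictly. A comparison lemma extends the domination to all states, which is a contradiction.

Our contributions are as follows.

- We prove lexicographic soundness by this construction (Theorem 4.4). The proof is the same for one component as for many. It uses no auxiliary Streett pairs, measurable level function, or martingale limit theorem.
- We obtain the soundness of GSSMs, DVSSMs and LexGSSMs from the same lemma (Lemma 3.2), whose proof is one induction. No order theory on distributions is needed.

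The completeness witnesses, the translations in Section 5 and the separating examples are taken or adapted from Kura and Unno. We verify them here and use none of that paper's results. Their synthesis algorithm is not part of Theorem 1.1, and we do not treat it.

## 2 Preliminaries

### 2.1 Markov Chains

Let $S$ be a measurable space. A *Markov chain* is a Markov kernel $F$ on $S$, which assigns to each state $x$ a distribution $F_x$ of successors. All sets of states, priority functions and certificates below are measurable. We write $\mathbb N=\{0,1,\dots\}$, and $\chi_C$ for the indicator of $C$.

For measurable $f\colon S\to[0,\infty]$, the *next-time operator* is
$$(\mathbb Xf)(x)=\int f\,\mathrm dF_x .$$
It is monotone, preserves sums and positive multiples, and fixes constants. It acts on vectors componentwise. Inequalities between functions are pointwise, so $f\not\le f'$ means that $f(x)>f'(x)$ for some $x$.

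Let $\mathbb P_x$ be the law of the trace $s=s_0s_1\cdots$ started at $x$, and let $\theta s=s_1s_2\cdots$. We write $\mathbb E[Z]$ for the function $x\mapsto\mathbb E_x[Z]$, and use $\mathbb P[\,\cdot\,]$ in the same way. We need the following standard facts [Meyn and Tweedie 1993, Section 3.4]. For measurable $C\subseteq S$ and $Z\colon S^\omega\to[0,\infty]$, the function $\mathbb E[Z]$ is measurable, and
$$
\mathbb P[s_0\in C]=\chi_C,\qquad \mathbb E[Z\circ\theta]=\mathbb X\,\mathbb E[Z]. \tag{1}
$$

### 2.2 Acceptance Conditions

A trace satisfies a *Streett pair* $(A,B)$ of subsets of $S$ if it visits $A$ finitely often or $B$ infinitely often. A *Streett condition* is a finite conjunction of pairs. A certificate for it consists of one certificate for each pair.

A trace satisfies the *parity condition* of $p\colon S\to\{1,\dots,d\}$ if the least priority that it sees infinitely often is even. The pairs *associated with* $p$ are
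$$
(\{p\le k\},\{p<k\})\qquad\text{for odd }k\le d .
$$
A trace violates the pair with index $k$ exactly when $k$ is the least priority that it sees infinitely often. Hence the parity condition is the conjunction of its associated pairs.

Conversely, encode a pair $(A,B)$ by priority $2$ on $B$, priority $3$ on $A\setminus B$, and priority $4$ elsewhere. The associated pairs are the trivial pair $(\emptyset,\emptyset)$ and the pair $(A\cup B,B)$. The latter has the same certificates as $(A,B)$, because every definition below depends only on $B$ and $A\setminus B$. Fig. 1 compares Streett and parity problems through these encodings.

### 2.3 Streett Supermartingales

**Definition 2.1.** An *SSM* for $(A,B)$ is a function $r\colon S\to[0,\infty)$ such that, for some constants $\varepsilon,M>0$,
$$\mathbb Xr\le r-\varepsilon\chi_{A\setminus B}+M\chi_B .$$

## 3 Positive Recurrence and a Comparison Lemma

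This section introduces the two recurrence properties and proves the comparison lemma. As a first application, we characterise GSSMs. We fix a pair $(A,B)$ throughout Sections 3 and 4.

### 3.1 Recurrence and Comparison

Let $N$ count the visits to $A$ strictly before the first visit to $B$:
$$
N(s)=\#\{n\mid s_n\in A\text{ and }s_0,\dots,s_n\notin B\}\in\mathbb N\cup\{\infty\}.
$$
Put $g=\mathbb P[N=\infty]$. The chain is *positively $(A,B)$-recurrent* if $\mathbb E[N]$ is finite everywhere, and *null $(A,B)$-recurrent* if $g=0$. In this terminology, positive recurrence implies null recurrence.

We have $N=0$ if $s_0\in B$, and $N=\chi_A(s_0)+N\circ\theta$ otherwise. By (1), every $\varphi\colon\mathbb N\cup\{\infty\}\to[0,\infty]$ therefore satisfies
$$
\mathbb E[\varphi(N)]=
\begin{cases}
\varphi(0)&\text{on }B,\\
\mathbb X\,\mathbb E[\varphi(N+1)]&\text{on }A\setminus B,\\
\mathbb X\,\mathbb E[\varphi(N)]&\text{outside }A\cup B.
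\end{cases}\tag{2}
$$
Taking $\varphi=\chi_{\{\infty\}}$ gives
$$
0\le g\le1,\qquad g=0\ \text{ on }B,\qquad g=\mathbb Xg\ \text{ outside }B. \tag{3}
$$

**Lemma 3.1.** *The pair $(A,B)$ is satisfied almost surely from every state if and only if $g=0$.*

*Proof.* A trace $s$ violates the pair exactly when $N(\theta^ns)=\infty$ for some $n\ge0$. By (1), the probability of violation lies between $g$ and $\sum_{n\ge0}\mathbb X^ng$. ∎

The next lemma is a form of the classical minimality property of hitting probabilities.

**Lemma 3.2** (comparison). *Let $G=\mathbb E[\varphi(N)]$, where $\varphi\ge0$ and $\varphi(0)=0$. Let $W\colon S\to[0,\infty)$ be measurable. Suppose that every state $x$ with $W(x)<G(x)$ satisfies*
$$x\notin A\qquad\text{and}\qquad\mathbb XW(x)\le W(x).$$
*Then $G\le W$.*

*Proof.* Let $\tau$ be the time of the first visit to $A$, and put $G_n=\mathbb E[\varphi(N)\chi_{\{\tau<n\}}]$. Since $\tau=\infty$ implies $N=0$, monotone convergence gives $G_n\uparrow G$. We show $G_n\le W$ by induction, starting from $G_0=0$.

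If $G(x)\le W(x)$, then $G_{n+1}(x)\le W(x)$. Otherwise $x\notin A$ by hypothesis, and $x\notin B$ because $G$ vanishes on $B$. Deleting the first state then preserves $N$ and lowers $\tau$ by one. Thus
$$G_{n+1}(x)=\mathbb XG_n(x)\le\mathbb XW(x)\le W(x).\qquad∎$$

### 3.2 Generalised Streett Supermartingales

**Definition 3.3.** A *GSSM* is a function $r\colon S\to[0,\infty)$ with $\chi_A+\mathbb Xr\le r$ outside $B$.

**Theorem 3.4.** *A GSSM exists if and only if the chain is positively $(A,B)$-recurrent.*

*Proof.* If $\mathbb E[N]$ is finite everywhere, then it is a GSSM by (2).

Conversely, let $r$ be a GSSM and put $e_k=\mathbb E[\min(N,k)]$, so that $e_0=0$. If $e_k\le r$, then on $A\setminus B$ we have
$$e_{k+1}=1+\mathbb Xe_k\le1+\mathbb Xr\le r .$$
Also $e_{k+1}=0$ on $B$, and $\mathbb Xr\le r$ elsewhere. Lemma 3.2 gives $e_{k+1}\le r$. Letting $k\to\infty$ yields $\mathbb E[N]\le r$. ∎

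### 3.3 Separation from Streett Supermartingales

If $r$ is an SSM, then $r/\varepsilon$ is a GSSM. The following flattened version of the nested loop in [Kura and Unno 2026, Example 3.9] shows that the inclusion is proper.

**Example 3.5.** Let $S=A=\mathbb N$, let the chain move from $x$ to $x+1$, and let $B$ be the set of squares. The distance from $x$ to the least square $\ge x$ is a GSSM. For an SSM $r$, summing the defining inequality over $x<n^2$ would give
$$0\le r(n^2)\le r(0)-\varepsilon(n^2-n)+Mn ,$$
which fails for large $n$. ∎

## 4 Null Recurrence and Barriers

We now apply Lemma 3.2 to $G=g$. A DVSSM supplies the functions $W$ directly. For a LexGSSM, we construct a suitable $W$ from its components.

### 4.1 Distribution-Valued Streett Supermartingales

**Definition 4.1.** A *DVSSM* is a Markov kernel $r$ from $S$ to $\mathbb N$ whose tails $t_k(x)=r(x)(\{k,k+1,\dots\})$ satisfy, for every $k\in\mathbb N$,
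$$
\mathbb Xt_k\le t_{k+1}\ \text{ on }A\setminus B,\qquad \mathbb Xt_k\le t_k\ \text{ outside }A\cup B .
$$

These are the original conditions $1\oplus\mathbb Xr\le r$ and $\mathbb Xr\le r$ written out. There, $1\oplus{}$ shifts a distribution by one, and $\le$ is the stochastic order, which compares tails.

**Theorem 4.2.** *A DVSSM exists if and only if $g=0$.*

*Proof.* If $g=0$, let $r(x)$ be the law of $N$ under $\mathbb P_x$. This is a kernel to $\mathbb N$, and (2) gives both conditions with equality.

Conversely, let $r$ be a DVSSM. We have $g\le1=t_0$. If $g\le t_k$, then $g=\mathbb Xg\le\mathbb Xt_k\le t_{k+1}$ on $A\setminus B$. Also $g=0$ on $B$, and $\mathbb Xt_{k+1}\le t_{k+1}$ elsewhere. Lemma 3.2 gives $g\le t_{k+1}$. Since $t_k\to0$ pointwise, $g=0$. ∎

### 4.2 Lexicographic Certificates

For $a\in[0,\infty)^m$ and $b\in[0,\infty]^m$, write $a\succ b$ if there is an index $l$, called a *level*, such that
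$$a_i\ge b_i\ \text{ for all }i<l,\qquad a_l\ge b_l+1 .$$
Write $a\succeq b$ if $a\succ b$ or $a_i\ge b_i$ for all $i$.

**Definition 4.3.** A *LexGSSM* is a function $r=(r_1,\dots,r_m)\colon S\to[0,\infty)^m$ with $r\succ\mathbb Xr$ on $A\setminus B$ and $r\succeq\mathbb Xr$ outside $A\cup B$.

GSSMs are the case $m=1$. The next proof is the main step of the paper.

**Theorem 4.4.** *If a LexGSSM exists, then $g=0$.*

*Proof.* Let $r$ be a LexGSSM, put $W_0=0$, and suppose that $g\not\le W_0$. For $l=1,\dots,m$, we choose $\varepsilon_l>0$ and $k_l\in\mathbb N$ so that $W_l=W_{l-1}+\varepsilon_l(r_l+k_l)$ satisfies
$$
g\not\le W_l\qquad\text{and}\qquad g\le W_l+\varepsilon_l. \tag{4}
$$
There is a state at which $W_{l-1}<g$, and $r_l$ is finite there. Hence $g\not\le W_{l-1}+\varepsilon_lr_l$ for some $\varepsilon_l>0$. Take the largest $k_l$ with $g\not\le W_{l-1}+\varepsilon_l(r_l+k_l)$, which exists because $g\le1$. Its maximality gives (4).

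Now let $x$ be any state with $W_m(x)<g(x)$. Then $x\notin B$. Suppose that $r(x)\succ\mathbb Xr(x)$ with level $l$. Since $W_l$ is a constant plus $\sum_{i\le l}\varepsilon_ir_i$, we have $\mathbb XW_l(x)+\varepsilon_l\le W_l(x)$. By (3) and (4),
$$
g(x)=\mathbb Xg(x)\le\mathbb XW_l(x)+\varepsilon_l\le W_l(x)\le W_m(x),
$$
contrary to the choice of $x$. So $r(x)\succ\mathbb Xr(x)$ fails. By Definition 4.3, $x\notin A$ and $\mathbb Xr_i(x)\le r_i(x)$ for every $i$, whence $\mathbb XW_m(x)\le W_m(x)$. Lemma 3.2 now gives $g\le W_m$, contradicting (4). ∎

**Remark 4.5.** The barrier $W_m$ need not be a supermartingale. At a state of level $l$, later components may have infinite expectation. This causes no difficulty because only $\mathbb XW_l$ is evaluated there.

For reachability of $B$, that is, for $A=S$, even Lemma 3.2 is unnecessary. Every state outside $B$ then has a level, so the soundness of lexicographic ranking supermartingales on Markov chains follows from (3) alone.

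### 4.3 Separating Examples

By Theorems 4.2 and 4.4, every pair with a LexGSSM has a DVSSM. Two examples of Kura and Unno [2026, Examples 4.11 and 4.12] show that LexGSSMs lie strictly between GSSMs and DVSSMs.

**Example 4.6.** On $S=\mathbb N$, move from $x\ge1$ to $x-1$, and from $0$ to $2^k$ with probability $2^{-k}$ for each $k\ge1$. Let $A=\{x\ge2\}$ and $B=\{1\}$. Then
$$\mathbb E_0[N]=\sum_{k\ge1}2^{-k}(2^k-1)=\infty ,$$
so there is no GSSM by Theorem 3.4. However, $r(x)=(\chi_{\{0\}}(x),x)$ is a LexGSSM, with level $1$ at $0$ and level $2$ on $A$. ∎

**Example 4.7.** Consider the symmetric random walk on $\mathbb Z$, with $A=\mathbb Z\setminus\{0\}$ and $B=\{0\}$. By (3), $g$ vanishes at $0$, is affine on each half-line, and is bounded. Thus $g=0$, and a DVSSM exists.

Suppose that $r$ is a LexGSSM. Let $l$ be the least index that is a level at infinitely many $x>0$, and put $\Delta(x)=r_l(x+1)-r_l(x)$. All sufficiently large $x$ have a level at least $l$. Therefore
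$$\Delta(x)-\Delta(x-1)=2\bigl(\mathbb Xr_l(x)-r_l(x)\bigr)$$
is at most $0$ for all large $x$, and at most $-2$ for infinitely many of them. Hence $\Delta(x)\to-\infty$ as $x\to\infty$, which contradicts $r_l\ge0$. ∎

## 5 Parity Conditions and Progress Measures

It remains to place the parity certificates in the hierarchy. This requires only a comparison of the orders involved.

### 5.1 Progress-Measure Supermartingales

Let $a=(a_1,\dots,a_n)$ and $b=(b_1,\dots,b_n)$ be tuples of vectors, called *blocks*, of matching dimensions. Write $a\succ^{(2)}b$ if, for some $l$, we have $a_l\succ b_l$ and $a_i\succeq b_i$ for all $i<l$. Write $a\succeq^{(2)}b$ if $a\succ^{(2)}b$ or $a_i\succeq b_i$ for all $i$.

**Definition 5.1.** A *LexPMSM* for $p\colon S\to\{1,\dots,d\}$ is a tuple of functions $r_k\colon S\to[0,\infty)^{m_k}$, for $1\le k\le d$, such that every state $x$ satisfies
$$
(r_1,\dots,r_{p(x)})(x)\ \succeq^{(2)}\ (\mathbb Xr_1,\dots,\mathbb Xr_{p(x)})(x),
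$$
with $\succ^{(2)}$ when $p(x)$ is odd. A *PMSM* is a LexPMSM in which every $m_k$ is $1$.

**Lemma 5.2.** *Concatenating the blocks turns $\succ^{(2)}$ and $\succeq^{(2)}$ into $\succ$ and $\succeq$. Moreover, $\succeq$ is preserved by passing to a prefix.*

*Proof.* Scan the coordinates of two vectors $a,b$ from the left. Stop at the first *drop*, meaning $a_i\ge b_i+1$, or the first *rise*, meaning $a_i<b_i$, whichever comes first. Then $a\succ b$ holds exactly when the scan stops at a drop, and $a\succeq b$ holds exactly when it does not stop at a rise. This proves the claim about prefixes.

The scan of a concatenation has the outcome of the first block whose own scan stops. It thus stops at a drop exactly when some block satisfies $\succ$ and all earlier blocks satisfy $\succeq$. If it never stops, all blocks satisfy $\succeq$. Conversely, if all blocks satisfy $\succeq$, it cannot stop at a rise. These statements give both equivalences. ∎

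### 5.2 Translations and the Hierarchy

**Proposition 5.3.** *A LexPMSM for $p$ exists if and only if every associated pair has a LexGSSM. If every associated pair has a GSSM, then a PMSM exists.*

*Proof.* A LexGSSM for the associated pair with odd index $k$ is a vector function satisfying $\succ$ on $\{p=k\}$ and $\succeq$ on $\{p>k\}$. Given a LexPMSM, the concatenation of $r_1,\dots,r_k$ has these properties by Lemma 5.2.

Conversely, take $r_k$ to be a LexGSSM for the pair with index $k$ when $k$ is odd, and the scalar function $0$ when $k$ is even. At a state $x$, every block with $k\le p(x)$ satisfies $\succeq$. If $p(x)$ is odd, block $p(x)$ satisfies $\succ$. So this tuple is a LexPMSM, and it is a PMSM if all blocks are scalar. ∎

*Proof of Theorem 1.1.* Part 1 is Theorem 3.4. Parts 2 and 3 are Theorems 4.2 and 4.4, together with Lemma 3.1. Part 4 follows from Proposition 5.3 and part 3, since the parity condition is the conjunction of its finitely many associated pairs. For part 5, the inclusions follow from parts 1–4, the definitions, and the rescaling in Section 3.3. Examples 3.5, 4.6 and 4.7 give the three proper inclusions. ∎

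## 6 Related Work

*The hierarchy.* Theorem 1.1 and all certificate notions other than SSMs are due to Kura and Unno [2026]. Their definitions build on lexicographic ranking supermartingales [Agrawal et al. 2018], distribution-valued ranking supermartingales [Urabe et al. 2017], and parity progress measures [Jurdziński 2000]. Lemma 3.1, the flattening in Lemma 5.2, and Proposition 5.3 also appear in their paper. Our Lemma 3.2 and Theorem 4.4 take the place of their Propositions 3.4 and 4.3 and of the stopped-process proof in their Appendix D.1.

*Soundness of lexicographic certificates.* The stopped-process method goes back to Agrawal et al. [2018]. Chatterjee et al. [2020] prove termination by successively pruning transitions that are taken only finitely often.

The closest work is that of Takisaka et al. [2026, Sections 2.2 and 6]. They decompose a lexicographic certificate into scalar certificates, apply scalar soundness to each auxiliary pair, and recombine the conclusions. Once scalar soundness is available, their reduction is about as short as our proof of Theorem 4.4. Our saving is that this prerequisite disappears: Theorem 4.4 does not use Theorem 3.4 or any bound on an expected number of visits. Its comparison lemma also handles the distribution-valued level. Their paper covers nondeterminism and weakly non-negative certificates, which ours does not.

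*Comparison principles.* Lemma 3.2 uses the standard argument that hitting probabilities are minimal non-negative solutions [Norris 1997, Section 1.3]. In program verification, this argument appears as Park induction [Takisaka et al. 2021]. Perturbing a bounded function by a small multiple of an auxiliary function is the classical barrier technique for maximum principles on unbounded domains [Protter and Weinberger 1967]. Pigola et al. [2003] relate such principles to stochastic completeness. We borrow this technique and iterate it along the components of a certificate. We know of no earlier use of this iteration for lexicographic supermartingales.

*Other complete certificates.* Abate et al. [2026] reduce Streett conditions to termination and safety obligations, and obtain complete scalar-valued rules on countable state spaces. These rules use different certificates from those in Fig. 1.

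## 7 Conclusions and Future Work

We proved the Kura–Unno hierarchy for Markov chains on arbitrary measurable spaces, deriving every soundness statement from one comparison lemma. For lexicographic certificates, the only further step is the choice of a weight and a shift for each component. We leave open whether this construction also simplifies the proofs for weakly non-negative certificates, and how it extends to stochastic games.
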